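# Classifying Decision-Dependent Uncertainty Sets in Two-Stage Robust Optimization with Mixed Integer Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known hardness results for two-stage robust optimization show that some uncertainty sets are difficult, but they do not say which ones. In this paper, we fix a decision-dependent uncertainty (DDU) set, let the recourse problem vary, and show that the difficulty of the set is governed by a vertex count.

For linear programming (LP) recourse, we treat bounded mixed binary structures in which continuous decisions enter only the right-hand side and do not change the available discrete scenarios. Let $\sigma$ be the number of vertices of the DDU set, summed over the chambers of the decision space. Every model is a union of LPs with $\sigma$ recourse copies in total. We prove unconditionally that, for every such set, some polynomial-size model needs LPs of total size at least $\frac23\sigma^{0.58}$. Under the non-uniform exponential time hypothesis, a family of such sets is polynomially solvable for every recourse, with free preprocessing of the set, if and only if $\sigma$ is polynomially bounded.

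For mixed integer recourse, we treat right-hand-side dependence with no a priori bounds on the variables. Let $\nu$ be the largest number of vertices of the DDU set at infinity. Every feasible model has a feasible decision whose magnitude takes $\nu\cdot\mathrm{poly}$ bits. For every set with $\nu\ge2$, some polynomial-size recourse forces $\nu/2-1$ bits. Feasibility is in $\Sigma_3^p$ when $\nu$ is polynomial. It is NEXP-complete under randomized reductions for every efficiently generated family with exponential $\nu$.

## 1 Introduction

In two-stage robust optimization (RO), the uncertainty set is usually chosen with computation in mind. For a decision-independent uncertainty (DIU) polytope and LP recourse, one copy of the recourse problem per vertex gives an exact LP. For polytopes given by inequalities, the problem is hard in general [2]. Column-and-constraint generation (C&CG) [25] therefore tries to work with few vertices.

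Many random factors respond to the decision, which leads to DDU sets [17]. Zeng and Wang [24] extended C&CG to polytope DDU by letting scenarios move with the decision. Wang and Zeng [22], whose paper is our starting point, went on to mixed integer DDU and mixed integer recourse. For LP recourse, they bound the number of iterations by counting discrete scenarios and bases of the DDU set. They observe that this analysis does not carry over to mixed integer recourse, where a worst case need not be a vertex. They close by asking how to model decision dependence so that it behaves well computationally.

Existing complexity results do not answer that question, because their reductions choose the uncertainty set. The most complete classification is that of Poss, Kurtz, Goerigk and Henke [19], who sort problems by whether the sets are continuous, discrete, bounded or decision-dependent. Such results leave room for a well-designed set that has very many vertices and yet is easy for every recourse. To our knowledge, this has not been excluded even for DIU polytopes.

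Less is known when integer variables are unbounded. Quantified integer programs with a fixed number of alternations [3] and bilevel integer programs [21] stay in the polynomial hierarchy. For two-stage RO, [19] proves undecidability of several variants with bilinear terms and leaves membership questions for unbounded integer recourse open.

In this paper, we therefore classify the sets one by one, in the spirit of Grohe's classification of constraint satisfaction problems by their structure [6]. For LP recourse and the *regular* structures of Section 2.2, we show that enumerating chambers and vertices is the only source of tractability that works for all recourse problems. This is unconditional for formulations (Theorem 5) and rests on a standard complexity hypothesis for algorithms (Theorem 8). For mixed integer recourse and right-hand-side (RHS) dependence, a vertex count again decides. It gives the number of bits that a first-stage decision may need, up to a polynomial factor and for every set (Theorems 10 and 12). It also separates families in the polynomial hierarchy from NEXP-complete ones (Theorem 13).

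The lower bounds share one tool. At a vertex of an arbitrary polytope, a small system of linear inequalities can force continuous variables to equal the binary digits of that vertex. An LP recourse can thus run any computation on the scenario. With decision dependence, the same tool forces a continuous first stage to identify its own chamber.

Section 2 gives the model and the basic tools. Section 3 treats LP recourse, and Section 4 treats mixed integer recourse. Section 5 concludes, and routine estimates are collected in the Appendix.

## 2 The Model and Basic Properties

### 2.1 Structures and Models

A *structure* is a pair $S=(\mathcal X,\mathcal U)$ with
$$\mathcal X=\{x=(x_c,x_d)\in\mathbb R^{n_x}_+\times\mathbb Z^{m_x}_+: Ax\ge b\}\neq\emptyset,$$
$$\mathcal U(x)=\{u=(u_c,u_d)\in\mathbb R^{n_u}_+\times\mathbb Z^{m_u}_+: F(x)u\le h+Gx\}.$$
Here $F$ is affine, all data are integral, and $L$ is the encoding length. We count sign constraints among the rows and write $\mathcal U_r(x)$ for the continuous relaxation of $\mathcal U(x)$. As in [22], we assume throughout:

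**(A1)** $\mathcal U(x)$ is nonempty for every $x\in\mathcal X$.

**(A2)** $\mathcal U(x)$ is bounded for every $x\in\mathcal X$.

A *model over $S$* adds costs, a recourse problem, and continuous first-stage variables $z$ that do not affect $\mathcal U$:
$$\inf_{x\in\mathcal X,\,z}\ c_1(x,z)+\sup_{u\in\mathcal U(x)}\ \min_y\{c_2y: B_1(x,z)+Eu+B_2y\ge d\}.\tag{1}$$
The vector $y$ is continuous in Section 3 and mixed integer in Section 4. A bound on the total cost is one more recourse row, so we study the *feasible set*
$$\mathcal F=\{(x,z): x\in\mathcal X,\ \forall u\in\mathcal U(x)\ \exists y:\ B_1(x,z)+Eu+B_2y\ge d\}.\tag{2}$$
By (A1), rows without $u$ and $y$ act as first-stage constraints. The *size* $s\ge L$ of a model is its encoding length, including that of $S$.

Logarithms are to base 2, and $\|\cdot\|$ is the maximum norm or its induced matrix norm. The symbol poly denotes polynomials that do not depend on the structure. We use the standard size estimates for vertices and facets [20, Ch. 10] without comment. For a polyhedron $Z$ given by a linear system, $\lambda Z$ denotes the system with its RHS multiplied by $\lambda$. A dot stands for auxiliary variables. Finally, $\mathrm{code}(v)$ is the binary encoding of a rational vector $v$ in lowest terms, padded to a fixed length.

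### 2.2 Scenario Rules and Chambers

We call a structure *regular* if it has the following three properties.

**(R1)** $\mathcal X$ is bounded, and $x_d$ and $u_d$ are binary, with $u_d\le\mathbf 1$ among the rows.

**(R2)** $F(x)$ depends only on $x_d$.

**(R3)** The set of vectors $u_d$ that occur in $\mathcal U(x)$ depends only on $x_d$.

Given (R1), this covers all DIU sets, all polytope DDU sets with RHS dependence, and all mixed binary DDU sets that depend only on binary decisions.

A *slice* is the part of $\mathcal U(x)$ with a given $u_d$. In a regular structure, $\mathcal U_r(x)$ is a polytope and every slice is one of its faces. Hence the vertices of $\operatorname{conv}\mathcal U(x)$ are exactly the vertices of $\mathcal U_r(x)$ with binary $u_d$.

Fix a vector $x_d$ that occurs in $\mathcal X$. The remaining decisions form a polytope $\mathcal X_0$. After parametrizing its affine hull, we regard it as full-dimensional in $\mathbb R^n$, where $n=0$ is allowed. Every basis of the system defining $\mathcal U_r(x)$ gives a basic solution that is affine in $x$. The slack of every row along this solution is affine too. We use the following terms.

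- A point in the interior of $\mathcal X_0$ is *generic* if every such slack function that vanishes there vanishes identically.
- A *rule* is a basic solution $f$, viewed as an affine map, whose $u_d$ part is a constant binary vector. It is *feasible at $x$* if $f(x)\in\mathcal U(x)$.
- The *type* $T(x)$ of a generic point is the set of rules feasible at $x$.
- For a set $\mathcal R$ of rules, $P_{\mathcal R}$ is the polytope of points of $\mathcal X_0$ at which all of them are feasible. If $T$ is a type, $P_T$ is its *chamber*.

This is the familiar chamber decomposition of a parametric polytope [13]. We record the properties that we need.

**Lemma 1.** *Let $S$ be regular, let $x$ be generic, and let $T=T(x)$.*

*(i) Every $f\in T$ is feasible in a neighborhood of $x$. The map $f\mapsto f(x)$ is a bijection from $T$ to the vertices of $\operatorname{conv}\mathcal U(x)$.*

*(ii) Suppose that $f\in T$ maximizes a linear objective over its slice at $x$. If $f$ is feasible at $x'$, it also does so at $x'$.*

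*(iii) For $x'\in P_T$, we have $\operatorname{conv}\mathcal U(x')=\operatorname{conv}\{f(x'):f\in T\}$. The chambers cover $\mathcal X_0$.*

*(iv) There is $\ell=\mathrm{poly}(L)$ such that, given $\mathcal R\subseteq T$, one can compute in polynomial time a generic point of $P_{\mathcal R}$ with encoding length at most $\ell$. For $\mathcal R=T$, this point has type $T$.*

*Proof.* (i) Along a basic solution that is feasible at $x$, each slack is either positive at $x$ or identically zero. This gives feasibility near $x$. It also shows that a binary $u_d$ part is constant, and that two such basic solutions that agree at $x$ are the same map.

(ii) On the slice, the objective is a nonnegative combination of the rows tight at $f(x)$. These rows are also tight at $f(x')$.

(iii) By (R3), the same slices are nonempty at $x$ and at $x'$. By (i) and (ii), every linear objective is maximized over each slice at $x'$ by a rule of $T$. This gives the equality. The chambers are closed and finite in number, and generic points are dense, so the chambers cover $\mathcal X_0$.

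(iv) By (i), $P_{\mathcal R}$ is full-dimensional, and each of its inequalities has length $\mathrm{poly}(L)$. Average $n+1$ affinely independent vertices and add $(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$. For a suitable $\varepsilon=2^{-\mathrm{poly}(L)}$, the result is interior and lies on no hyperplane defined by a slack function. The last assertion follows from (i) and (iii). ∎

The point in (iv) with $\mathcal R=T$ is the *representative* of the chamber. Taking all $x_d$ together, let
$$\chi=\text{the number of chambers},\qquad N=\max_T|T|,\qquad \sigma=\sum_T|T|.$$
Thus $\max\{N,\chi\}\le\sigma\le N\chi$.

For a rule $f$, let $c_f$ be the sum of the $u_c$ parts of the rows that are identically tight along $f$. We apply such a vector to $u$ by ignoring $u_d$. For every $x'\in\mathcal X_0$ and every $u$ in the slice of $f$ at $x'$,
$$c_fu\le c_ff(x'),\quad\text{with equality only if }u=f(x').\tag{3}$$
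Indeed, the difference is the total slack of $u$ in a set of rows that contains a basis.

### 2.3 Reading a Vertex with Linear Constraints

We use two standard devices.

**(G1)** If $\beta\in\{0,1\}$ and $|t|\le M$, the inequalities $|p|\le M\beta$ and $|t-p|\le M(1-\beta)$ force $p=\beta t$ [15]. So an integer whose digits are already forced to be binary can multiply a bounded variable.

**(G2)** On binary inputs, linear inequalities in continuous variables force every gate of a Boolean circuit to its correct value. An AND gate is a case of (G1), and a NOT gate is $1-\beta$.

The next lemma supplies binary inputs without any integrality constraint. It applies Balas's formulation of a disjunction [1] repeatedly, with each disjunction depending on the digits found before.

Let $J$ be a set of coordinates. A point $\xi$ of a polytope $Z$ is *$J$-rigid* if $\xi_J$ is constant on the smallest face of $Z$ containing $\xi$. In particular, a vertex is rigid in all coordinates.

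**Lemma 2.** *Given a nonempty rational polytope $Z$ by inequalities, and a set $J$, one can construct in polynomial time a linear system in $\xi$, $\beta$ and further continuous variables with the following property. For every $J$-rigid $\xi\in Z$, the system has a solution, and every solution has $\beta=\mathrm{code}(\xi_J)$.*

*Proof.* Choose an integer $\Delta$ of polynomial length that bounds the absolute values and the denominators of all vertex coordinates. A rigid point agrees on $J$ with a vertex. Fix $j\in J$, put $\theta(\xi)=\Delta^2(\xi_j+\Delta)$, and choose $r$ with $2^r>2\Delta^3$. At a rigid point, $\theta$ lies in $[0,2^r)$ and has denominator at most $\Delta$. So for every integer $a$, either $\theta\ge a$ or $\theta\le a-1/\Delta$.

For $i=r-1,\dots,0$, introduce $\lambda_i\in[0,1]$ and put $a_i=2^i+\sum_{l>i}2^l\lambda_l$. With new vectors $\xi',\xi''$ for each $i$, impose
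$$\xi=\xi'+\xi'',\qquad \xi'\in\lambda_iZ,\qquad \xi''\in(1-\lambda_i)Z,$$
$$\Delta^2(\xi'_j+\Delta\lambda_i)\ge a_i\lambda_i,\qquad \Delta^2\big(\xi''_j+\Delta(1-\lambda_i)\big)\le(a_i-1/\Delta)(1-\lambda_i).$$
Each product $\lambda_l\lambda_i$ with $l>i$ is written by (G1), with $\lambda_l$ as the binary factor.

Suppose that the $\lambda_l$ with $l>i$ are the leading digits of $\lfloor\theta(\xi)\rfloor$. Then the products are exact. If $0<\lambda_i<1$, then $\xi$ is a proper convex combination of the points $\xi'/\lambda_i$ and $\xi''/(1-\lambda_i)$ of $Z$. Both lie in the smallest face containing $\xi$, so they have the same value of $\theta$. This contradicts the last two inequalities.

Hence $\lambda_i$ is binary. Since $Z$ is bounded, $0Z=\{0\}$. The constraints can therefore be satisfied with $\lambda_i=1$ exactly when $\theta(\xi)\ge a_i$, and with $\lambda_i=0$ exactly when $\theta(\xi)<a_i$. So $\lambda_i$ is the next digit.

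Distinct rationals with denominators at most $\Delta$ differ by at least $1/\Delta^2$. Thus $\lfloor\theta(\xi)\rfloor$ determines $\xi_j$, and continued fractions recover it in polynomial time [20, Ch. 6]. Append this computation by (G2), and repeat for all $j\in J$. ∎

Vertex codes may form an irregular set of strings. The usual pairwise independent hashing turns any large set of strings into a full cube.

**Lemma 3.** *Let $\mathcal A\subseteq\{0,1\}^r$ with $|\mathcal A|\ge2^k$. Let $H_1,\dots,H_t:\mathbb F_2^r\to\mathbb F_2^k$ be independent, uniformly random affine maps. With probability at least $1-2^{k-t}$, the sets $H_i(\mathcal A)$ cover $\{0,1\}^k$.*

*Proof.* Fix a target string and $2^k$ elements of $\mathcal A$. Their images under one map are uniform and pairwise independent. So the target is hit with probability at least $1-\binom{2^k}{2}2^{-2k}\ge\frac12$. A union bound over the targets finishes the proof. ∎

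## 3 Mixed Integer DDU with LP Recourse

In this section, $S$ is regular and the recourse is an LP. We first consider exact reformulations and then arbitrary algorithms.

### 3.1 The Size of Exact Reformulations

A *disjunctive formulation* of $\mathcal F$ is a finite list of polyhedra, possibly with extra variables, whose projections have union $\mathcal F$. If its members have $t_1,t_2,\dots$ inequalities, its *size* is $\sum_j(t_j+1)$. Equations are free, and coefficients may be arbitrary real numbers.

For a fixed decision, the scenarios with a feasible recourse form a convex set. By Lemma 1(iii), the part of $\mathcal F$ over a chamber is therefore described by
$$x\in P_T,\qquad B_1(x,z)+Ef(x)+B_2y^f\ge d\quad\forall f\in T.$$
This gives the enumeration bound.

**Proposition 4.** *Every model of size $s$ over $S$ has a disjunctive formulation with $\chi$ members and size $O(\sigma s)$. Given the list of types, (1) can be solved in time $\mathrm{poly}(\sigma,s)$.* ∎

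We next show that no regular structure admits much smaller formulations.

**Theorem 5.** *Over every regular structure, there is a model with LP recourse and size $\mathrm{poly}(L)$ such that*

*(i) every disjunctive formulation of $\mathcal F$ has at least $\chi$ members and size at least $\frac23\sigma^{0.58}$;*

*(ii) every mixed integer convex formulation of $\mathcal F$ has at least $\log\chi$ integer variables.*

*Proof.* Let $r=\mathrm{poly}(L)$ be the code length of the representatives, including their $x_d$ parts. There is a polytope $Z$ of encoding length $\mathrm{poly}(L)$, in variables $(\beta,u,\cdot)$ with $\beta\in[0,1]^r$, such that for every representative $\hat x$ the face $\beta=\mathrm{code}(\hat x)$ projects onto $\mathcal U_r(\hat x)$. To obtain it, take a copy of $x$ and require that each coordinate times its encoded denominator equal its encoded numerator. Add the rows of $\mathcal U_r$ for this copy, write all products by (G1), and bound all variables by $2^{\mathrm{poly}(L)}$.

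If $u$ is a vertex of $\operatorname{conv}\mathcal U(\hat x)$, every point $(\mathrm{code}(\hat x),u,\cdot)\in Z$ is rigid in the $u$ coordinates. For each $k$ with $1\le k\le\log N$, Lemma 3 and a union bound over the $\chi\le2^r$ chambers give a list $\mathcal H_k$ of $k+r+1$ maps with the following property. For every chamber with $|T|\ge2^k$, the images of the vertex codes at its representative cover $\{0,1\}^k$.

The added first-stage variables are $\beta,\beta^1,\dots,\beta^r\in[0,1]^r$ and matrices $w^k\in[0,1]^{k\times k}$. The recourse has two parts.

(a) For each $i\le r$, find $u=u'+u''$ with $(\beta^i,u',\cdot)\in\beta_iZ$ and $(\beta-\beta^i,u'',\cdot)\in(1-\beta_i)Z$.

(b) Find $(\beta,u,\cdot)\in Z$ and read $\mathrm{code}(u)$ by Lemma 2. For every $k$ and $H\in\mathcal H_k$, compute $a=H(\mathrm{code}(u))$ by (G2), and impose by (G1)
$$\langle 2\operatorname{diag}(a)-aa^\top,\,w^k\rangle\le1.\tag{4}$$

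The *anchor* of a chamber with representative $\hat x$ is the assignment $x=\hat x$, $\beta=\mathrm{code}(\hat x)$, $\beta^i=\beta_i\beta$. At an anchor, part (a) is solved by $u'=\beta_iu$. By convexity, part (b) is feasible for all scenarios exactly when (4) holds for all strings $a$ produced by vertices. In particular, every anchor is feasible with $w=0$.

*Claim 1: The midpoint of two points of $\mathcal F$ over different anchors is not in $\mathcal F$.*

*Proof of Claim 1.* Let $x^1,x^2$ be the representatives and $\bar x$ their midpoint. If their binary parts differ, then $\bar x\notin\mathcal X$. Otherwise their types differ, and we may take $f\in T(x^1)\setminus T(x^2)$.

Suppose that the midpoint is feasible. Apply (a) to a position $i$ where the two codes differ. It says that every $u\in\mathcal U(\bar x)$ is the average of a point of $\mathcal U_r(x^1)$ and a point of $\mathcal U_r(x^2)$. Since $u_d$ is binary, both points have the same $u_d$ as $u$.

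Let $\psi(x)$ be the maximum of $c_f$ over the slice of $f$ at $x$. By (R2) and (R3), $\psi$ is finite and concave on $\mathcal X_0$. We have just shown that $\psi(\bar x)\le\frac12(\psi(x^1)+\psi(x^2))$, so $\psi$ is affine on the segment $[x^1,x^2]$. Near $x^1$, it equals $c_ff(x)$ by (3) and Lemma 1(i). Hence $\psi(x^2)=c_ff(x^2)$. By (3), $f$ is feasible at $x^2$, a contradiction. ∎

So no member of a disjunctive formulation meets two anchors, and there are at least $\chi$ members. Part (ii) follows from the parity argument of Lubin, Vielma and Zadik [14]. With fewer than $\log\chi$ integer variables, two anchors would have lifts whose integer variables agree modulo 2, and their midpoint would be feasible.

*Claim 2: The members that meet the anchor of $T$ have total size at least $1.5^k$, where $k=\lfloor\log|T|\rfloor$.*

*Proof of Claim 2.* The case $k=0$ is trivial. Otherwise, (4) holds over this anchor for all $a\in\{0,1\}^k$. For $v\in\{0,1\}^k$, put $w^k=vv^\top$ and set the other matrices to zero. The slack of (4) is then $(1-a^\top v)^2$, so this point is feasible. These slacks form the matrix used by Fiorini et al. [5].

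We now use Yannakakis's factorization argument [23]. Take a member with $t$ inequalities and fix the anchor coordinates in it. By Farkas' lemma, the slack of (4) on this polyhedron is a nonnegative combination of its $t$ slacks and the constant 1. So the columns $v$ whose points belong to this member have nonnegative rank at most $t+1$. The total size is thus at least the nonnegative rank of the whole matrix.

Kaibel and Weltge [11] proved that at least $1.5^k$ rectangles are needed to cover the pairs with $a^\top v=0$ while avoiding those with $a^\top v=1$. Hence that rank is at least $1.5^k$. ∎

Since $\log1.5>0.58$, summing over the chambers gives a size of at least $\frac23\sum_T|T|^{0.58}\ge\frac23\sigma^{0.58}$. ∎

### 3.2 Computing with Vertices and Chambers

Large formulations do not by themselves rule out fast algorithms. For that, we show that vertices and chambers can both encode the assignments of a Boolean formula. Vertices are handled directly by Lemma 2.

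**Proposition 6.** *Given a rational $\hat x\in\mathcal X$ and a circuit $C$, one can construct in polynomial time a model that is feasible if and only if $C$ accepts $\mathrm{code}(v)$ for every vertex $v$ of $\operatorname{conv}\mathcal U(\hat x)$.*

*Proof.* Impose $x=\hat x$. In the recourse, apply Lemma 2 to $u\in\mathcal U_r(\hat x)$, evaluate $C$ by (G2), and require the output 1. By convexity, only the vertices matter. ∎

Chambers are harder to use. For fixed $x$, the feasible values of $z$ form a convex set, so $z$ cannot simply guess the name of a chamber. We instead force it to compute that name, with the robust constraints checking each step.

Fix $x_d$. An *enumerator* is a circuit that lists the vertices of $\operatorname{conv}\mathcal U(\hat x)$ for every generic $\hat x$ of encoding length at most $\ell$. The code of a type is the sorted list of the codes of its rules, padded to length $N\cdot\mathrm{poly}(L)$.

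**Proposition 7.** *Given $x_d$, an enumerator of size $e$ and a circuit $C$, one can construct in time $\mathrm{poly}(L,N,e,|C|)$ a model with the following properties. It is feasible if $C$ accepts the code of some type belonging to $x_d$. It is infeasible if $C$ accepts no string.*

*Proof.* Fix $x_d$ by equations. Choose $D=2^{\mathrm{poly}(L)}$ so that every edge of every slice has an integral direction of norm at most $D-1$. For an integral vector $c$, put
$$c^+=D^{n_u}c+(1,D,\dots,D^{n_u-1}).$$
The product of $c^+$ with an edge direction is never zero, and it has the same sign as the product with $c$ whenever the latter is nonzero. So $c^+$ has a unique maximizer over every nonempty slice. If $c$ has a unique maximizer too, they coincide.

A *query* consists of a binary vector $\bar u_d$ and an integral vector $c$ of length $\mathrm{poly}(L)$. At a generic $x$ where the slice $\bar u_d$ is nonempty, its *answer* is the rule of $T(x)$ that maximizes $c^+$ over that slice.

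*Claim 1: There is a block of first-stage and recourse constraints, of size $\mathrm{poly}(L)$ and with first-stage input and output variables, such that the following hold.*

*(1) In every feasible decision with binary inputs, the outputs are binary.*

*(2) If $x$ is a representative and the inputs encode a query with a nonempty slice, the block can be satisfied with outputs that encode the answer.*

*Proof of Claim 1.* Let $Q=\{(x,u):x\in\mathcal X_0,\ u\in\mathcal U_r(x)\}$, and let $\hat Q=\{(t,x,u):t\ge0,\ (x,u)\in tQ\}$ be its cone. Let $e_0,\dots,e_n$ be the unit vectors of $(t,x)$ space. For a number $\delta\in(0,1)$ fixed below, define the polytope
$$Z=\{(x,u,W_0,\dots,W_n):\ (1,x,u)\pm(\delta e_j,W_j)\in\hat Q,\ \ j=0,\dots,n\}.$$
Introduce first-stage variables $\bar u_c$ and $W$, put $\bar u=(\bar u_c,\bar u_d)$, and require $(x,\bar u,W)\in Z$. Apply Lemma 2 in the first stage to read $W$, and compute the output $\mathrm{code}(W/\delta)$ by (G2). In the recourse, impose
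$$c^+u\le c^+\bar u+M\textstyle\sum_i|u_{d,i}-\bar u_{d,i}|,\tag{5}$$
where $M=2^{\mathrm{poly}(L)}$ exceeds every possible value of $c^+(u-\bar u)$. The digits of $c^+$ come from (G2). Each absolute value is written as $u_{d,i}+\bar u_{d,i}-2u_{d,i}\bar u_{d,i}$, and all products are written by (G1).

Suppose that the inputs are binary. Then (5) holds for all scenarios exactly when $\bar u$ maximizes $c^+$ over its slice. In a feasible decision, $\bar u$ is therefore a vertex of $\mathcal U_r(x)$.

Let $\Phi$ be the smallest face of $\hat Q$ containing $(1,x,\bar u)$. Its linear span contains no nonzero vector $(0,0,v)$, since otherwise $\bar u\pm\varepsilon v\in\mathcal U_r(x)$ for small $\varepsilon$. The points $(x',u',W')\in Z$ with $(1,x',u')\in\Phi$ form a face of $Z$ that contains $(x,\bar u,W)$. For each of them, both points $(1,x',u')\pm(\delta e_j,W'_j)$ lie in $\Phi$. So $(\delta e_j,W'_j)$ lies in the span of $\Phi$, and this determines $W'_j$. Hence $(x,\bar u,W)$ is rigid in the $W$ coordinates, and Lemma 2 gives (1).

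For (2), write the answer as $f(x)=f_0+\sum_jx_jf_j$, and take $\bar u=f(x)$ and $W_j=\delta f_j$. Along $f$, every slack of $Q$ is identically zero or is at least $2^{-\mathrm{poly}(L)}$ at the representative. Its coefficients are at most $2^{\mathrm{poly}(L)}$ in absolute value. So a single $\delta=2^{-\mathrm{poly}(L)}$ makes $(x,\bar u,W)\in Z$ for all representatives and answers. ∎

We next learn the type of an unknown generic point $x$ from queries.

**Type Identification**

**Step 1** Set $\mathcal R=\emptyset$.

**Step 2** Compute a generic $\hat x\in P_{\mathcal R}$ by Lemma 1(iv). List its vertices with the enumerator, and obtain $T(\hat x)$ from their tight rows.

**Step 3** For each $f\in T(\hat x)$, query the slice of $f$ with objective $c_f$. Add all answers to $\mathcal R$.

**Step 4** If $N$ rounds have been completed, output $\mathcal R$. Otherwise go to Step 2.

*Claim 2: The output is $T(x)$.*

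*Proof of Claim 2.* We always have $\mathcal R\subseteq T(x)$, and $|T(x)|\le N$. It suffices to show that $\mathcal R=T(x)$ whenever a round adds nothing.

In such a round, let $f'$ be the answer for $f\in T(\hat x)$. Since $f'\in\mathcal R$, it is feasible at $\hat x$. By Lemma 1(ii), it maximizes $c_f^+$ over the slice at $\hat x$. By (3), the unique maximizer there is $f(\hat x)$, so $f'=f$ by Lemma 1(i). Thus $T(\hat x)\subseteq\mathcal R\subseteq T(x)$. In particular $x\in P_{T(\hat x)}$, and parts (i) and (iii) of Lemma 1 give $T(x)=T(\hat x)$. ∎

Write the procedure as a circuit with $N^2$ query slots, repeating queries to fill unused slots. Represent its gates in the first stage by (G2) and its queries by separate blocks from Claim 1. Feed the output to $C$ and require acceptance.

If $C$ accepts the code of a type, the representative of that type extends to a feasible decision. Conversely, take any feasible decision, whether or not $x$ is generic. By induction along the circuit, all gate values and query outputs are binary. So $C$ accepts some string. ∎

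### 3.3 The Classification

A family of structures is *tractable* if there is a constant $a$ with the following property. For every $S$ in the family and every $s\ge L$, a Boolean circuit of size at most $s^a$ decides feasibility of all LP recourse models over $S$ of size at most $s$. The circuit may depend on $S$. So this notion includes every polynomial-time algorithm and also allows unlimited preprocessing of the structure.

We use the following non-uniform form of the exponential time hypothesis [8].

**(ETH)** There is $\varepsilon>0$ such that, for all large $k$, no circuit of size $2^{\varepsilon k}$ decides satisfiability of all 3-CNF formulas in $k$ variables.

**Theorem 8.** *For a family of regular structures, consider the following statements.*

*(a) $\sigma$ is bounded by a polynomial in $L$.*

*(b) All LP recourse models have disjunctive formulations of size polynomial in $s$.*

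*(c) The family is tractable.*

*Then (a) and (b) are equivalent, and they imply (c). Under (ETH), all three are equivalent.*

*Proof.* By Proposition 4, (a) implies (b) and (c). By Theorem 5, (b) implies (a). Now assume (c) and (ETH). Polynomial bounds in this proof may depend on $a$ and $\varepsilon$.

For a set $\mathcal A$ of strings, put $k=\lfloor\log|\mathcal A|\rfloor$. By Lemma 3, we can fix maps $H_1,\dots,H_{k+1}$ whose images of $\mathcal A$ cover $\{0,1\}^k$. For a 3-CNF formula $\varphi$ in $k$ variables, define
$$C_\varphi(\beta)=\textstyle\bigvee_i\varphi(H_i(\beta)).$$
If $\varphi$ is satisfiable, $C_\varphi$ accepts an element of $\mathcal A$. Otherwise it accepts no string.

Suppose that a circuit of size $L^{O(1)}$ turns $\varphi$ into a model whose feasibility distinguishes these two cases. Then (c) gives a satisfiability circuit of size $L^{O(1)}$, and (ETH) gives $|\mathcal A|\le L^{O(1)}$. We apply this observation three times.

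*Vertices.* Let $\mathcal A$ consist of the vertex codes at a representative with $N$ vertices. Proposition 6, applied to the negation of $C_\varphi$, gives $N\le L^{O(1)}$.

*Binary decisions.* Let $\mathcal A$ consist of the vectors $x_d$ that occur in $\mathcal X$, and impose $C_\varphi(x_d)=1$ by (G2). It follows that there are $L^{O(1)}$ such vectors.

*Chambers.* Fix $x_d$. By Proposition 6 and (c), a circuit of size $L^{O(1)}$ decides, given $\hat x$ and a prefix, whether some vertex code at $\hat x$ starts with that prefix. Prefix search then lists all vertices with $N\cdot\mathrm{poly}(L)$ such tests. As $N\le L^{O(1)}$, this is an enumerator of size $L^{O(1)}$. Let $\mathcal A$ consist of the codes of the types belonging to $x_d$. By Proposition 7, there are $L^{O(1)}$ of them.

The product of these three bounds is an upper bound on $\sigma$. ∎

When all first-stage variables belong to $z$, there is one chamber and $\sigma=N$.

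**Corollary 1.** *Under (ETH), a family of bounded mixed binary DIU sets is tractable with a continuous first stage and LP recourse if and only if their convex hulls have polynomially many vertices.*

**Remark 1.** (i) Few vertices are not enough under DDU. Let $\mathcal X=[0,1]^n$, let $u_d$ be a unit vector, and require $0\le u_c\le\min\{x_k,1-x_k\}$ when $u_d$ is the $k$th one. This structure is regular, with $N=2n$ and $\chi=2^n$. So the family is not tractable under (ETH).

(ii) Neither complete recourse nor multiplicative approximation changes the answer. Give every recourse row a nonnegative slack variable, and minimize the worst-case total slack. By Proposition 4, the optimum is attained. It is zero exactly when the original model is feasible.

(iii) Condition (R3) cannot simply be dropped. On $\mathcal X=[0,1]^n$, let
$$\mathcal U(x)=\{u\in\{0,1\}^n:\ \mathbf 1^\top u\le1,\ |2x_k-1|\le1-u_k\ \ \forall k\}.$$
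On a convex region where $\operatorname{conv}\mathcal U(x)$ is the hull of finitely many affine maps, the signs of all $2x_k-1$ are constant. So $3^n$ such regions are needed to cover $\mathcal X$.

Yet feasibility can be decided in polynomial time, by propagation as for Horn constraints [10]. Start with the LP for scenario 0. Whenever its feasible region lies in the hyperplane $x_k=\frac12$, add the $k$th unit vector as a scenario. Every added scenario is necessary. If the final region is nonempty, it has a point outside all remaining hyperplanes, and that point is feasible.

## 4 DDU with Mixed Integer Recourse

With mixed integer recourse, every structure already gives an NP-hard problem, so we ask a different question. The algorithms of [22] assume bounded ranges for $u_d$ and $y_d$. When $\mathcal X$ is unbounded, (A2) does not supply such ranges. We determine how large a first-stage decision may have to be, and what this means for complexity.

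In this section, $F$ is constant and regularity is not assumed. The discrete variables at all three levels are general integers with no a priori bounds. Without loss of generality, all variables are nonnegative and $z$ is appended to $x$.

For a direction $g$ with $Ag\ge0$, the *DDU set at infinity* is
$$V(g)=\{a\in\mathbb R^{n_u+m_u}:Fa\le Gg\}.$$
It is bounded, because a nonzero integral point of $V(0)$ would contradict (A2). It is also nonempty. Indeed, if $\lambda\ge0$ and $\lambda^\top F=0$, then (A1) gives $\lambda^\top(h+Gx)\ge0$ on $\mathcal X$. So $\lambda^\top Gg\ge0$ for all integral directions $g$, hence for all directions, and Farkas' lemma applies. Define
$$\nu=\max\{\text{number of vertices of }V(g):Ag\ge0\}.$$
Appending $z$ does not change $\nu$. For DIU sets, and for bounded $\mathcal X$, we have $\nu=1$. On $\mathcal X=\mathbb R^n_+$, the simplex $\{u\ge0:\mathbf 1^\top u\le\mathbf 1^\top x\}$ in $\mathbb R^n$ has $\nu=n+1$, while the box $\{u:0\le u\le x\}$ has $\nu=2^n$.

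We need the sensitivity and proximity theorems of Cook, Gerards, Schrijver and Tardos [4] in the following form, which is justified in the Appendix.

**Lemma 9.** *Let $M$ be an integral matrix with $n$ columns and subdeterminants at most $\Delta\ge1$ in absolute value. Put $\kappa=n\Delta$, and suppose that $Mv\le p+\rho\mathbf 1$ with $\rho\ge0$. If $Mv'\le p$ has a solution, it has one within distance $\kappa\rho$ of $v$. If it has a solution with prescribed coordinates integral, it has such a solution within distance $\kappa(\rho+1)$ of $v$.*

In particular, if $Ag\ge0$ and $x^0+g\in\mathcal X$, the Hausdorff distance satisfies
$$\operatorname{dist}\big(\mathcal U(x^0+g),V(g)\big)\le R_1:=\kappa(\|h+Gx^0\|+1).\tag{6}$$

### 4.1 An Upper Bound on First-Stage Decisions

Worst cases need not be vertices, but one recourse solution per vertex of $V(g)$ is enough to shrink a large decision.

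**Theorem 10.** *Consider a model of size $s$ with RHS dependence and mixed integer recourse. For every feasible $x$, there is a feasible $x'\le x$ with $\|x'\|\le2^{\nu\cdot\mathrm{poly}(s)}$.*

*Proof.* Write $x=x^0+g$, where $Ag\ge0$ and $x^0$ is a convex combination of vertices of $\{x:Ax\ge b\}$. Let $\kappa$ be valid in Lemma 9 for both $F$ and $B_2$. Put $\Psi(x,u,y)=B_1x+Eu+B_2y$ and
$$R_2=\big\lceil\|E\|R_1+\|B_1x^0-d\|\big\rceil,\quad R_3=\kappa(2R_2+1),\quad \Theta=\big\lceil\nu(2R_2+\|B_2\|R_3)\big\rceil.$$
Then $\|x^0\|$, $R_1$, $R_2$ and $R_3$ are at most $2^{\mathrm{poly}(s)}$. For all $g'$ and $y$,
$$\|u-a\|\le R_1\ \Longrightarrow\ \|\Psi(x^0+g',u,y)-d-\Psi(g',a,y)\|\le R_2.\tag{7}$$

Let $a_1,\dots,a_\nu$ be the vertices of $V(g)$, repeated if necessary, and let $I_j$ be the set of all rows tight at $a_j$. Let $K$ be the polyhedron of tuples $(g',a'_1,\dots,a'_\nu,y'_1,\dots,y'_\nu)$ such that, for all $j$,
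$$Ag'\ge0,\qquad Fa'_j\le Gg'\text{ with equality in the rows }I_j,\qquad \Psi(g',a'_j,y'_j)\ge-R_2\mathbf 1.$$
By (6), some scenario of $\mathcal U(x)$ lies within $R_1$ of $a_j$. Let $y_j$ be a recourse solution for it. By (7), the tuple $t=(g,a_1,\dots,y_\nu)$ lies in $K$.

*Claim 1: Every tuple in $K$ satisfies $V(g')=\operatorname{conv}\{a'_1,\dots,a'_\nu\}$.*

*Proof of Claim 1.* Every linear objective is maximized over $V(g)$ at some $a_j$, so it is a nonnegative combination of the rows $I_j$. It is therefore maximized over $V(g')$ at $a'_j$. ∎

*Claim 2: Let $t\in K$ have first block $g$, and let $x=x^0+g$ be feasible. Let $\hat t=(\hat g,\hat a_1,\dots,\hat y_\nu)$ be an integral recession direction of $K$ with $t-(\Theta+1)\hat t\in K$. Then $x'=x-\hat g$ is feasible.*

*Proof of Claim 2.* Write $t-\hat t=(g',a'_1,\dots,y'_\nu)$, which lies in $K$. Since $x'=x^0+g'$ and $\hat g$ is integral, $x'\in\mathcal X$. Take any $u'\in\mathcal U(x')$. By (6) and Claim 1, $u'$ is within $R_1$ of a convex combination $\sum_i\lambda_ia'_i$. Choose $j$ with $\lambda_j\ge1/\nu$, and put
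$$\bar y=\textstyle\sum_i\lambda_iy'_i,\qquad q=\Psi(\hat g,\hat a_j,\hat y_j).$$
The vector $q$ is integral and nonnegative. The hypothesis gives $\Psi(g',a'_j,y'_j)\ge\Theta q-R_2\mathbf 1$. With (7), this yields
$$\Psi(x',u',\bar y)-d\ \ge\ (\Theta/\nu)q-2R_2\mathbf 1.\tag{8}$$

The point $u=u'+\hat a_j$ belongs to $\mathcal U(x)$, so the recourse problem at $(x,u)$ is feasible. By (8), the point $\bar y+\hat y_j$ violates its rows by at most $2R_2$. Lemma 9 gives a mixed integer recourse solution $y$ within $R_3$ of $\bar y+\hat y_j$.

We check that the mixed integer vector $y-\hat y_j$ is feasible at $(x',u')$. In a row with $q_i=0$, its slack equals that of $y$ at $(x,u)$. In a row with $q_i\ge1$, it is within $R_3$ of $\bar y$, so by (8) its slack is at least $\Theta/\nu-2R_2-\|B_2\|R_3\ge0$. ∎

The polyhedron $K$ is pointed and has $O(\nu s)$ variables. Each of its rows has Euclidean norm at most $2^{\mathrm{poly}(s)}$, including the RHS. By Cramer's rule and Hadamard's inequality, its vertices and primitive integral extreme rays have norm at most $2^{\nu\cdot\mathrm{poly}(s)}$.

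Write $t=t^0+\sum_k\mu_k\hat t^k$, with $t^0$ in the convex hull of the vertices, $\mu_k\ge0$, and $O(\nu s)$ such rays $\hat t^k$. As long as some $\mu_k\ge\Theta+1$, Claim 2 allows us to reduce it by one and keep feasibility. Each step subtracts a nonnegative vector from $x$. When all $\mu_k<\Theta+1$, the decision satisfies the stated bound. ∎

**Remark 2.** The bound also applies to optimization. Suppose, as in [22], that the single-level relaxation, which minimizes over $x$, $u$ and $y$ jointly, has a finite value $w_R$. Bound the total cost by $\lfloor w_R\rfloor+\eta$, with a new first-stage variable $\eta\ge0$. Theorem 10 does not increase $\eta$. So the restriction $\|x\|\le2^{\nu\cdot\mathrm{poly}(s)}$ leaves the value of (1) unchanged.

### 4.2 A Matching Lower Bound for Every DDU Set

We now show that each vertex at infinity can impose its own congruences on the decision. A *test* is a triple $(p,\alpha,\alpha')$ of nonnegative integers with $p\ge1$. An integer $\tau$ *passes* it if $\tau\in[\alpha,\alpha']+p\mathbb Z$.

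**Proposition 11.** *Let $x^0\in\mathcal X$ be rational, let $g\ne0$ be integral with $Ag\ge0$, and let $C$ be a circuit that maps strings to lists of tests. One can construct in polynomial time a positive integer $\Lambda$ and a model with mixed integer recourse whose feasible set is the following. It consists of the points $x^0+\Lambda\tau g$ for which $\tau\ge1$ is an integer that passes all tests in $C(\mathrm{code}(v))$, for all vertices $v$ of $V(g)$.*

*Proof.* Put $P=V(g)$ and $n=n_u+m_u$, and let $r$ be the code length of the vertices of $P$. Write $(p_l,\alpha_l,\alpha'_l)$ for the $l$th test, as a function of a string or a vertex.

Define a polyhedron $K$ in variables $(w,\beta,\omega,\cdot)$. Require $w\in P$, read $\beta\in[0,1]^r$ by Lemma 2, and evaluate $C$ by (G2). Then impose $\omega_l\in[0,1]$ and $p_l\omega_l=1$ by (G1). For each vertex $v$, the polyhedron $K$ has a point with $w=v$. Every such point has $\beta=\mathrm{code}(v)$ and $\omega_l=1/p_l(v)$.

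The recourse has integer variables $\tau\ge1$ and $q_l$, and binary variables $\gamma\in\{0,1\}^r$. With $R_1$ from (6), its constraints are
$$x=x^0+\Lambda\tau g,\qquad (w,\beta,\omega,\cdot)\in\tau K,\qquad \|\Lambda w-u\|\le R_1,$$
$$\gamma_i\le(n+1)\beta_i,\qquad 1-\gamma_i\le(n+1)(\tau-\beta_i),\qquad \pi_i\le\beta_i,\qquad \pi_i\le\tau-\beta_i,$$
$$\frac{\alpha_l(\gamma)}{p_l(\gamma)}-n\sum_i\pi_i\ \le\ \omega_l-q_l\ \le\ \frac{\alpha'_l(\gamma)}{p_l(\gamma)}+n\sum_i\pi_i.\tag{9}$$
The two ratios are obtained from $\gamma$ by (G1) and (G2). Since $g\neq0$, the decision $x$ determines $\tau$.

*Claim 1: If $\tau$ passes all tests, the decision is feasible.*

*Proof of Claim 1.* Given a scenario $u$, (6) provides $w\in\tau P$ with $\|\Lambda w-u\|\le R_1$. Write $w=\sum_v\lambda_vv$ with at most $n+1$ vertices and nonnegative weights of sum $\tau$. Take the same combination of the corresponding points of $K$. Let $v^*$ have the largest weight, and set $\gamma=\mathrm{code}(v^*)$ and $\pi_i=\min\{\beta_i,\tau-\beta_i\}$. The constraints on $\gamma$ hold because $\lambda_{v^*}\ge1/(n+1)$.

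If other vertices are used, the second largest weight is at least $(\tau-\lambda_{v^*})/n$. Its vertex differs from $v^*$ in some digit $i$, and $\pi_i$ is at least this weight. In all cases,
$$|\omega_l-\tau/p_l(v^*)|\le\tau-\lambda_{v^*}\le n\textstyle\sum_i\pi_i.$$
Since $\tau$ passes the tests of $v^*$, suitable integers $q_l$ satisfy (9). ∎

*Claim 2: For a suitable $\Lambda$ of polynomial length, every feasible decision passes all tests.*

*Proof of Claim 2.* Fix a vertex $v$. By (6), some scenario lies within $R_1$ of $\Lambda\tau v$. Any recourse solution for it has $\|w-\tau v\|\le2R_1/\Lambda$. Apply the first part of Lemma 9 to the system $\tau K$ with the added equations $w=\tau v$. Its constant $\kappa'$ depends on neither $\tau$ nor $\Lambda$. With $\varepsilon=2\kappa'R_1/\Lambda$, we obtain
$$\|\beta-\tau\,\mathrm{code}(v)\|\le\varepsilon,\qquad|\omega_l-\tau/p_l(v)|\le\varepsilon.$$
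Let $\bar p$ be the bound on the moduli given by the output length of $C$. Choose $\Lambda$ so that $(n+1)(r+1)\varepsilon<1/\bar p$. Then $\gamma=\mathrm{code}(v)$ and all $\pi_i\le\varepsilon$. Multiplying (9) by $p_l$ gives
$$\alpha_l-1<\tau-p_lq_l<\alpha'_l+1.$$
The middle term is an integer, so $\tau$ passes the test. ∎

The two claims prove the proposition. ∎

**Theorem 12.** *Over every structure with RHS dependence and $\nu\ge2$, there is a feasible model with mixed integer recourse and size $\mathrm{poly}(L)$ in which every feasible decision has $\|x\|\ge2^{\nu/2-1}$.*

*Proof.* The number of vertices of $V(g)$ depends only on the signs of the slacks of its basic solutions. These are linear functions of $g$ of length $\mathrm{poly}(L)$. So some integral direction $g$ of length $\mathrm{poly}(L)$ attains $\nu$. It is nonzero because $V(0)$ is a point. Also choose $x^0\in\mathcal X$ of length $\mathrm{poly}(L)$.

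Let $k=\lfloor\log\nu\rfloor$. By Lemma 3, there are $k+1$ maps $H_i$ whose images of the vertex codes cover $\{0,1\}^k$. Read these images as integers, and apply Proposition 11 with the tests $(1+H_i(\beta),0,0)$. The admissible values of $\tau$ are the positive multiples of $\operatorname{lcm}(1,\dots,2^k)$. Since $\operatorname{lcm}(1,\dots,m)\ge2^{m-1}$ [16], we get $\|x\|\ge\tau\ge2^{\nu/2-1}$. ∎

### 4.3 Complexity

Call a family *explicitly exponential* if an algorithm, given $k$, produces in time polynomial in $k$ the following three objects: a member of the family, a point $x^0\in\mathcal X$, and an integral direction $g$ for which $V(g)$ has at least $2^k$ vertices. The boxes $0\le u\le x$ are an example.

**Theorem 13.** *Consider feasibility of models with RHS dependence and mixed integer recourse, where the input structure is promised to satisfy (A1) and (A2) and to belong to a given family.*

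*(i) The problem is in NEXP.*

*(ii) If $\nu$ is polynomially bounded on the family, the problem is in $\Sigma_3^p$. This includes the family of all DIU sets.*

*(iii) If the family is explicitly exponential, the problem is NEXP-hard under randomized polynomial-time reductions with one-sided error.*

*Proof.* Parts (i) and (ii) follow from Theorem 10 and the estimates in the Appendix.

For (iii), we reduce from succinct 3-SAT, which is NEXP-complete [18, Ch. 20]. An instance is a circuit that, given an $n$-bit index, outputs a clause over variables numbered below $2^n$. We store an assignment in the residues of $\tau$, using primes between cubes as in Haase's lower bounds for Presburger arithmetic [7].

By Ingham's theorem [9], there is a constant $i_0$ such that $[i^3,(i+1)^3)$ contains a prime for every $i\ge i_0$. Let all primes in the interval with $i=i_0+j$ represent variable $j$. A *challenge* consists of

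- a clause index;
- one representing prime for each distinct variable of the clause;
- a residue $\alpha$ modulo the product $p$ of these primes.

The clause must be false under the assignment that makes a variable true exactly when its prime divides $\alpha$.

Challenges have $k=O(n)$ bits and can be recognized in polynomial time. Associate with a challenge the test $(p,\alpha+1,\alpha+p-1)$, which says that $\tau\not\equiv\alpha\pmod p$. Associate the trivial test $(1,0,0)$ with every other string.

Suppose that the formula has a satisfying assignment. The Chinese remainder theorem gives $\tau\ge1$ that is 0 modulo all primes of true variables and 1 modulo all primes of false variables. This $\tau$ passes every test. Conversely, suppose that $\tau$ passes every test. Fix one prime per variable and read an assignment from divisibility of $\tau$. A false clause would give a challenge with $\alpha=\tau\bmod p$, so the assignment is satisfying.

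Now generate a member of the family with at least $2^k$ vertices at infinity, and draw $k+2$ maps $H_i$ as in Lemma 3. Apply Proposition 11 with the tests associated with the strings $H_i(\beta)$. A satisfiable formula always gives a feasible model. An unsatisfiable one gives an infeasible model with probability at least $3/4$. ∎

## 5 Conclusions

We have studied how the choice of a DDU set limits computation when the recourse is arbitrary. For regular structures and LP recourse, compact disjunctive formulations exist exactly when chambers and vertices are few. Under (ETH), the same condition characterizes tractability with preprocessing. For mixed integer recourse and RHS dependence, the number of vertices at infinity determines the worst-case length of a decision up to a polynomial factor.

Our hard recourse problems are built from circuits, so the results say nothing against methods for special recourse classes. They show that, outside the enumerable cases, a polynomial method for regular structures must use such special features. This applies in particular to the conversions of uncertainty sets proposed in [22, 24]. We have not classified LP recourse models with general integer scenarios, with continuous decisions in the matrix $F$, or without (R3). Remark 1(iii) shows that the last case needs a different criterion.

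## Appendix

**Proof of Lemma 9.** The first assertion is [20, Theorem 10.5] with a zero objective. For the second, let $\bar v$ be the real solution that it provides, and let $v''$ be any mixed integer solution. Consider the cone of vectors $e$ for which each entry of $Me$ is zero or has the sign of the same entry of $M(v''-\bar v)$. It is generated by integral vectors of norm at most $\Delta$. So $v''-\bar v=\sum_{i=1}^n\mu_ie^i$, with such generators $e^i$ and $\mu_i\ge0$.

The point $v''-\sum_i\lfloor\mu_i\rfloor e^i$ has the prescribed coordinates integral and lies within $\kappa$ of $\bar v$. It is feasible because each of its row values lies between those of $\bar v$ and $v''$. ∎

**Proof of Theorem 13(ii).** Call $(x,u)$ *bad* if $u\in\mathcal U(x)$ and the recourse is infeasible. By Farkas' lemma, an integral $y_d$ extends to a recourse solution exactly when
$$\lambda^\top(d-B_1x-Eu-B_{2,d}y_d)\le0\tag{A.1}$$
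for all primitive integral extreme rays $\lambda$ of $\{\lambda\ge0:\lambda^\top B_{2,c}=0\}$. Here $B_{2,c}$ and $B_{2,d}$ are the continuous and discrete columns of $B_2$. These rays have length $\mathrm{poly}(s)$.

Restrict $(x,u)$ to a unit cube with integral corners, and translate this cube to the origin. For every $y_d$, each inequality (A.1) has an integral normal of length $\mathrm{poly}(s)$ and an integral RHS. Unless its truth value is constant on the cube, the RHS also has length $\mathrm{poly}(s)$. The same holds for the rows and integrality conditions of $\mathcal X$ and $\mathcal U$.

Thus the bad pairs in each cube form a union of relatively open cells of an arrangement of hyperplanes of length $\mathrm{poly}(s)$. The projection of each cell onto $x$ is described by equations and strict inequalities of length $\mathrm{poly}(s)$. So the feasible decisions in a unit cube form a union of cells of a second such arrangement. Each cell contains a point of length $\mathrm{poly}(s)$, namely the average of a maximal affinely independent set of its vertices.

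By Theorem 10, a feasible model therefore has a rational feasible decision of length $\nu\cdot\mathrm{poly}(s)$. For any rational $x$, the same cell argument and the boundedness of $\mathcal U_r(x)$ show that a bad $u$, if one exists, can be chosen of length polynomial in $s$ and the length of $x$. Feasibility of the recourse is in NP. When $\nu$ is polynomially bounded, all three quantifiers thus range over strings of polynomial length. ∎

**Proof of Theorem 13(i).** Since $\nu\le2^{\mathrm{poly}(s)}$, we can guess the rational decision $x$ above in exponential time. It remains to search for a bad scenario.

A scenario $u$ is bad if the LP relaxation of the recourse is infeasible. Otherwise, that relaxation has a feasible basic solution $y^{\mathcal B}(u)$, which is affine in $u$ for each basis $\mathcal B$. Introduce an integral vector $v$ with $v\le y^{\mathcal B}_d(u)<v+\mathbf 1$. By Lemma 9, $u$ is then bad exactly when every $y_d=v+e$, with $e$ integral and $\|e\|\le\kappa+1$, violates some inequality (A.1).

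These conditions form a Boolean combination of $2^{\mathrm{poly}(s)}$ linear inequalities in the $O(s)$ variables $(u,v)$. Their arrangement has $2^{\mathrm{poly}(s)}$ cells, which can be enumerated by linear programming. Test each cell that satisfies the combination for a mixed integer point with Lenstra's algorithm [12], handling strict inequalities by maximizing a common slack. The total time is $2^{\mathrm{poly}(s)}$. ∎
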